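# Computing threshold functions in collocated networks: the exact bit count for long blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study zero-error computation of $N$ instances of a Boolean threshold function, with threshold $1\le\theta\le n$, by $n\ge 2$ nodes sharing a broadcast channel. The optimal worst-case rate is known to be $\log_2 L$ bits per instance, where $L=\binom{n+1}{\theta}$, and it is attained with one message per node. We ask how many bits a finite block needs, and whether interaction lowers that number.

We show that the answer is exactly $\lfloor N\log_2 L\rfloor+1$ whenever $N\ge c\,n^3\log^2 n$, for an absolute constant $c$. Strategies with one message per node need $(0.5287\ldots)\,n\pm O(\log n)$ more bits on all sufficiently long blocks. For the majority of an odd number of bits, we also locate, up to logarithmic factors, the block length at which the overhead becomes bounded. The cost per instance is $n-\frac12\log_2N\pm O(\log\log n)$ for $N\le n$, while the total cost is within two bits of $N\log_2L$ for $N\ge c\,n\log^2n$.

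## I. INTRODUCTION

A sensor network is often required to report only whether enough of its sensors have detected an event. If the nodes collect a block of measurements before they communicate, they can reach these decisions with fewer transmissions. The usual measure of this saving is the number of bits per instance as the block length grows. That limit hides every cost which is paid once per block, and it does not say how long the block must be.

We consider a collocated network of $n$ nodes, each holding one bit per instance. Every node must learn, for each of $N$ instances, whether at least $\theta$ of the bits equal $1$. Kowshik and Kumar [1] showed that the optimal rate is $\log L$, where $L=\binom{n+1}{\theta}$ and logarithms are binary. Their strategy is *single-round*: each node transmits once, using a prefix-free code. Codeword lengths are integers, so each node may waste up to one bit.

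For two nodes, Ahlswede and Cai [3] found the exact cost, $\lceil N\log 3\rceil$. It is natural to ask whether a single rounding also suffices for $n$ nodes. This is not evident, since every transmitted bit belongs to one node, and the next node cannot use the unfilled part of it.

In Section III, we show that single-round strategies do pay for rounding at almost every node. On sufficiently long blocks they lose about $0.53$ bits per node.

In Section IV, we show that interaction removes this loss. For every threshold and every $N\ge c\,n^3\log^2n$, the optimal number of bits is $\lfloor N\log L\rfloor+1$, the number of binary digits of $L^N$. The main step is a subroutine in which one node uses undecided instances to pass its rounding problem to another node.

In Section V, we turn to short blocks of the majority function, with $n$ odd. The limiting rate saves about $\frac12\log n$ bits per instance over sending all the data. We show that a block of length $N\le n$ saves $\frac12\log N\pm O(\log\log n)$ bits per instance, even with unlimited interaction.

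## II. RELATED WORK

Worst-case block computation in collocated networks was formulated by Giridhar and Kumar [4], and the rate for threshold functions was found in [1]. The extended version [2] gives the finite-length upper bound $\lceil N\log(n+1)\rceil+n-2$ for AND, and allows one extra bit per node for other thresholds. To our knowledge, this additive gap has not been narrowed. For the related problem of set disjointness, Braverman and Oshman [5] determined the broadcast complexity up to a constant factor, as $\Theta(N\log n+n)$. Rounding losses can be unavoidable in communication problems. Mackenzie and Saffidine [6] force them to accumulate in order to refute a strong form of the direct sum conjecture.

For a single encoder, the cost of integer codeword lengths has been analysed through equidistribution modulo one; see Drmota and Szpankowski [7]. We apply that method in Section III.

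Postponing a remainder instead of rounding it is the idea behind arithmetic coding and Pătraşcu's spill-over representations [8]. Dodis, Pătraşcu and Thorup [9] used it to store $N$ symbols from an alphabet $\Sigma$ in exactly $\lceil N\log|\Sigma|\rceil$ bits with local access. Our Lemma 1, and our passage from a tiny overhead to an exact count, follow this pattern. In those settings one encoder sees all the remainders and can merge them. Here the remainders belong to different nodes, which is the difficulty addressed by Lemma 2. The coupling in Section V is in the spirit of Marton's method [11].

## III. Block computation with single-round strategies

### A. General problem setting

Fix $n\ge2$ and $1\le\theta\le n$. Node $i$ holds row $i$ of an $n\times N$ Boolean measurement matrix, whose columns are the instances. The function $\Pi_\theta$ equals $1$ on a column with at least $\theta$ ones, and $0$ otherwise. Put
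$$L=\binom{n+1}{\theta},\qquad p=\frac{\min(\theta,\,n+1-\theta)}{n+1}.$$

A strategy is a binary tree. Each internal vertex names a node, which broadcasts one bit as a function of its row. The matrices reaching a vertex form a product set $A_1\times\cdots\times A_n$, which we may assume nonempty. At the end, every node must know all $N$ function values. On a leaf, these values are therefore determined by row 1 alone and also by row 2 alone, so they are constant.

Let $C_N$ be the least worst-case number of bits, and call $\Delta_N=C_N-N\log L$ the *overhead*. Constants denoted by $c$, or implicit in $O(\cdot)$, are absolute. We use three basic facts.

**Fooling set [1].** Let $E$ be the set of the $L^N$ matrices in which every column has $\theta-1$ or $\theta$ ones. Distinct members of $E$ reach distinct leaves. Hence $\Delta_N\ge0$.

**Kraft's inequality.** Suppose a node's inputs are partitioned into classes, and $d_k$ further bits suffice once class $k$ is announced. Then the whole problem can be solved with
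$$\Big\lceil\log\sum_k2^{d_k}\Big\rceil\tag{1}$$
bits. For given $d_k$, no prefix-free code for the classes does better. We call $\sum_k2^{d_k}$ the *Kraft sum*.

**Polling.** To *poll* a node in an instance is to have it reveal its bit there, unless the instance is already decided. An undecided instance with $m$ unpolled nodes, in which $t$ more ones are needed, has *size* $\binom{m+1}{t}$. A decided instance has size $1$. By Pascal's identity, the size before an answer is the sum of the two possible sizes after it. The size is therefore the number of outcomes of polling all the remaining nodes.

In the *polling distribution*, the instances are independent and each answer has probability proportional to the resulting size. The answers in an instance are then the initial symbols of a uniformly random binary string of length $n+1$ with $\theta$ ones. With $m$ nodes unpolled, the instance is undecided exactly when the last $m+1$ symbols are not all equal.

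### B. Overhead of single-round strategies

A strategy is single-round if the bits of each node are consecutive in every transcript. The order of the nodes may depend on the transcript. Let $\Delta_N^{(1)}$ be the least overhead of such a strategy, and let $\gamma=\log(1/\ln2)=0.5287\ldots$

**Theorem 1.** *For fixed $n$ and $\theta$, and all sufficiently large $N$,*
$$\big|\Delta_N^{(1)}-\gamma(n-2)\big|\le1+\log n .$$

**Proof:** A node which speaks only once must reveal its bits in all undecided instances, since the later nodes can make any one of those bits decisive. By symmetry, the order of the nodes is immaterial.

Let $\mathcal F_k$ denote the bits revealed by the first $k$ nodes. Let $W_k$ be the product of the resulting sizes, and $D_k$ the optimal remaining cost. By (1), $D_{k-1}=\lceil\log\sum2^{D_k}\rceil$, where the sum is over the answers of node $k$.

Under the polling distribution, put $a_{k-1}=\mathbb E[2^{D_k}/W_k\mid\mathcal F_{k-1}]$, so that $D_k=\lceil\log(a_kW_k)\rceil$ for $k<n$. The last node sends uncoded bits, which gives $a_{n-2}=1$. For $1\le k\le n-2$,
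$$a_{k-1}=\mathbb E[\Phi(a_k,W_k)\mid\mathcal F_{k-1}],\qquad \Phi(a,W)=2^{\lceil\log(aW)\rceil}/W .$$
The function $\Phi$ is nondecreasing in $a$ and lies in $[a,2a]$. In particular, $1\le a_k\le2^n$.

Let $m=n-k+1$. Call step $k$ *generic* if, after $k-1$ nodes, some undecided residual threshold $t$ can occur for which $(m+1-t)/t$ is not an integer power of two. This ratio compares the sizes after the two answers, and its logarithm $\omega$ is then irrational.

At a generic step, the number $M$ of instances with that residual threshold tends to infinity in probability as $N\to\infty$. Given $\mathcal F_{k-1}$, the $h$th Fourier coefficient of $\log W_k \bmod 1$ has modulus at most $|1-q+qe^{2\pi\mathrm{i}h\omega}|^M$, where $q=t/(m+1)$. This tends to zero for each integer $h\ne0$. By Weyl's criterion, for every constant $a>0$,
$$\mathbb E[\Phi(a,W_k)\mid\mathcal F_{k-1}]\to a\int_0^12^u\,du=2^\gamma a\quad\text{in probability.}$$

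Suppose that $a-o(1)\le a_k\le a'+o(1)$ with probability tending to one. By monotonicity and boundedness, the same holds for $a_{k-1}$ with the bounds $2^\gamma a$ and $2^\gamma a'$ at a generic step. At any other step it holds with $a$ and $2a'$. If $j$ steps are not generic, we obtain
$$-\gamma j-o(1)\le\Delta_N^{(1)}-\gamma(n-2)\le(1-\gamma)j+1+o(1).$$

It remains to check that $j\le\log n$. If $\theta\in\{1,n\}$, the ratio is $m$ or $1/m$, and $3\le m\le n$, so the bound holds.

Otherwise, for $2\le k\le n-2$, the possible thresholds $\max(1,\theta-k+1)\le t\le\min(\theta,m)$ include two consecutive integers $t$ and $t+1$. The quotient of their ratios is $(1+\frac1t)(1+\frac1{m-t})$. This is a power of two only if $m=2$ or $m=5$. Thus only the steps with $k=1$ or $m=5$ can fail to be generic, and $j\le\min(2,n-2)\le\log n$. $\Box$

## IV. Exact complexity of long blocks

**Theorem 2.** *There is an absolute constant $c$ such that, for all $n\ge2$, $1\le\theta\le n$ and $N\ge c\,n^3\log^2n$,*
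$$C_N=\Big\lfloor N\log\binom{n+1}{\theta}\Big\rfloor+1 .$$

We derive this from the following estimate.

**Theorem 3.** *There is an absolute constant $c$ such that, if $0<\varepsilon\le1$ and $N\ge c\,(n/p)\log^2(n/\varepsilon)$, then $C_N\le\lceil N\log L+\varepsilon\rceil$.*

In the strategy, each node holds back a part of its input, called its tag. With every message it reveals just enough about the tag to bring the remaining work close to a power of two. Disclosing what is left of the tags would still cost one rounding per node. To avoid this, the nodes dispose of their tags one at a time, each with the help of the next node.

### A. Coding with tags

A *task* consists of an input set for each node and a function whose value must be determined by the transcript. Its *cost* is the least worst-case number of bits. The product $F\times G$ asks for both values, on separate inputs. Restricting the input sets cannot increase the cost.

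Fix a power of two $Q\ge4$, and put $\lambda=1+4/Q$.

**Definition 1 (Price).** A task is *tagged on* a set $S$ of nodes if each $i\in S$ has input set $\mathcal X_i\times\mathcal Y_i$, where every tag $y\in\mathcal Y_i$ has a weight in $(0,1]$. Let $W\ge1$, and let $\mathbf m=(m_i)_{i\in S}$ consist of nonnegative integers. The task has *price* $(W,\mathbf m)$ if the following holds for all real numbers $r_i\ge Q^{m_i+1}$. Whenever the tags of each $i\in S$ are restricted to a set of total weight at most $r_i$, the cost is at most
$$\Big\lceil\log\Big(W\prod_{i\in S}r_i\Big)\Big\rceil .$$

A price remains valid if $W$ or any $m_i$ is increased. We write $\mathbf e_i$ for the $i$th unit vector.

**Lemma 1.** *Partition the inputs of node $i$ into classes that do not depend on its tag. Suppose the task restricted to class $k$ has price $(W_k,\mathbf m)$. Then the whole task has price $(\lambda\sum_kW_k,\ \mathbf m+\mathbf e_i)$ if $i\in S$, and price $(2\sum_kW_k,\ \mathbf m)$ if $i\notin S$.*

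**Proof:** The second claim follows directly from (1). For the first, put $B=Q^{m_i+1}$ and $R=\prod_{h\in S\setminus\{i\}}r_h$. Choose $g\in[B,2B)$ so that $W_kRg$ is a power of two.

Tags of total weight at most $s$ can be packed greedily into at most $s/(g-1)+1$ bins, each of weight at most $g$. Once node $i$ announces the class $k$ and the bin, the cost is at most $\log(W_kRg)$. The contribution of class $k$ to the Kraft sum is therefore at most
$$W_kR\big((1+2/Q)s+2B\big).\tag{2}$$
For $s=r_i\ge QB$, this is at most $\lambda W_kRr_i$. Now apply (1). $\Box$

### B. Disposing of a tag

For a task $F$, let $F[S]$ be the tagged task in which each $i\in S$ must also announce a positive integer, its *index*. Every index has weight $1$, and only finite sets of indices are used.

A *free bit* of a node is a bit that it simply has to announce. Adding a free bit to a task multiplies $W$ by $2$.

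A *gate* $\Gamma_i$ is the task of computing the AND of one bit of node $i$ and one bit of node $i+1$. An OR of two bits is the same task after complementation.

**Lemma 2.** *Let $i\in S$ and $S'=S\setminus\{i\}$. Suppose $F[S']$ has price $(W,\mathbf m)$, and extend $\mathbf m$ by $m_i=0$.*

*(a) The task $F[S]$ has price $(2W,\mathbf m)$.*

*(b) If $i+1\in S$, then for every integer $T\ge0$ the task $(F\times\Gamma_i^{2T})[S]$ has price*
$$\big(\alpha_T9^TW,\ \ \mathbf m+T\mathbf e_i+(T+1)\mathbf e_{i+1}\big),\qquad \alpha_T=\lambda^{5T}\big(1+(8/9)^T\big).$$

The gates themselves have total size $9^T$. Thus (b) replaces the factor $2$ in (a) by $\alpha_T$, which can be made close to $1$.

**Proof:** For (a), node $i$ sends its index in $\lceil\log r_i\rceil$ bits. This also gives (b) for $T=0$.

Assume (b) for $T$. Write $G=F\times\Gamma_i^{2T}$, $V=9^TW$ and $\alpha=\alpha_T$, and let $\mathbf m'$ be the vector in (b). We have two prices available:

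**(i)** $G[S]$ has price $(\alpha V,\mathbf m')$.

**(ii)** $G[S']$ has price $(\lambda V,\mathbf m')$, with coordinate $i$ omitted.

To see (ii), let node $i+1$ reveal its gate bits by Lemma 1. Each $1$ leaves a free bit of node $i$, so the prices of the classes sum to $3^{2T}W$.

Now add two more gates, with inputs $v\in\{0,1\}^2$ at node $i$ and $u\in\{0,1\}^2$ at node $i+1$. Fix numbers $r_h$ that are admissible for $\mathbf m'+\mathbf e_i+\mathbf e_{i+1}$. Put $R=\prod_{h\in S'}r_h$ and $B=Q^{m_i'+1}$. Then $B$ is a power of two and $r_i\ge QB$.

*An adjustable task.* For an integer $0\le b\le B$, define $H_b$ as follows. Node $i$ holds $(\rho,v)$ with $1\le\rho\le B$, subject to $v=11$ whenever $\rho>b$. Node $i+1$ holds $u$. The required value is $(\rho,u\wedge v)$.

Given $u=00,01,10,11$, node $i$ must announce one of $B$, $B+b$, $B+b$, $B+3b$ values, respectively. For $u=00$ this amounts to $\log B$ free bits, and we use (ii). In the other three cases we regard the value as a new index and use (i). By Lemma 1, applied to node $i+1$, the task $(G\times H_b)[S']$ has price $(P_b,\mathbf m'+\mathbf e_{i+1})$, where
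$$P_b=\lambda V\big(\lambda B+\alpha(3B+5b)\big).$$

Since $\alpha\ge1$ and $\lambda\le2$, we have $P_B\ge2P_0$. Also $P_{b+1}\le(1+\frac5{3B})P_b\le\lambda P_b$. As $b$ increases, $P_bR$ therefore reaches or passes a power of two in steps of ratio at most $\lambda$. Hence we can fix $b$ so that
$$2^{\lceil\log(P_bR)\rceil}\le\lambda P_bR .$$

*The message of node $i$.* Divide its indices into $J=\lceil r_i/B\rceil$ lists of at most $B$ indices each.

- If the index is among the first $b$ of its list, or if $v=11$, node $i$ announces the list. What remains is a restriction of $(G\times H_b)[S']$.
- Otherwise, it announces $v\in\{00,01,10\}$ and a bin of indices, as in Lemma 1. At most $J(B-b)$ indices have to be packed. The two gates become $0$, $1$ or $1$ free bits of node $i+1$. By (i), the three prices sum to $5\alpha V$.

Using (2), the Kraft sum is at most
$$J\lambda P_bR+5\alpha VR\big(\lambda J(B-b)+2B\big)\le\lambda^3(1+8\alpha)VR\,JB+10\alpha VRB .$$
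We have $JB\le\lambda r_i$ and $10\alpha B\le(\lambda-1)(1+8\alpha)r_i$. The sum is therefore at most $\lambda^5(1+8\alpha)VRr_i$. Finally, $\lambda^5(1+8\alpha_T)\le9\alpha_{T+1}$, which completes the induction. $\Box$

### C. Proof of Theorem 3

Let $T=\lceil6\log(10n/\varepsilon)\rceil$, so that $(8/9)^T\le\varepsilon/(10n)$. Let $Q$ be the least power of two that is at least $40(5T+3)n/\varepsilon$. Put
$$\beta=(2T+4)\log Q,\qquad K=\lceil8\beta/p\rceil .$$
For a suitable $c$, the hypothesis gives $N\ge3nK$. Set aside disjoint groups of $K$ instances: a *tag group* and a *free group* for each node $i$, and a *gate group* for each $i<n$.

*Initial tags.* The tag of node $i$ is its string of bits in its own tag group. Let $L_*=(1-p)L$, which is the larger of $\binom n\theta$ and $\binom n{\theta-1}$. Give a tag with $j$ ones the weight
$$\binom n\theta^{K-j}\binom n{\theta-1}^{j}\Big/L_*^K\ \le\ 1 .$$
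The total weight of a node's tags is $(L/L_*)^K\ge e^{pK}\ge Q^2$.

*The first pass.* Poll nodes $1,\ldots,n$ in all free groups and gate groups, with two exceptions. Node $i$ is skipped in free group $i$, and nodes $i$ and $i+1$ are skipped in gate group $i$. An instance left undecided in free group $i$ is then a free bit of node $i$. An instance left undecided in gate group $i$ is a gate $\Gamma_i$.

For an outcome $z$ of this pass, let $s(z)$ be the product of the sizes of all instances outside the tag groups. Under the polling distribution, $z$ has probability $s(z)/L^{N-nK}$. Each instance in a free group or gate group remains undecided with probability at least
$$\frac{2\theta(n+1-\theta)}{n(n+1)}\ge p .$$

Call such a group *deficient* if fewer than $\beta$ of its instances remain undecided, and let $\delta=\delta(z)$ count the deficient groups. By Chernoff's bound, a group is deficient with probability at most $e^{-3\beta}\le1/Q$. By independence,
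$$\mathbb E\,8^{\delta}\le(1+8/Q)^{2n}.\tag{3}$$

*The task after the first pass.* Fix $z$, and restrict the initial tags to sets of weights at most $r_i$. We claim that the remaining cost is at most
$$\Big\lceil\log\Big(8^{\delta}\alpha_T^n\lambda^{2n}\,s(z)\,L_*^{nK}\prod_ir_i\Big)\Big\rceil .\tag{4}$$

To prove this, we treat the initial tags as ordinary inputs and introduce new tags. Let $S$ be the set of nodes whose free groups are not deficient. Each $i\in S$ regards $\beta$ of its free bits as an index, with $2^\beta=Q^{2T+4}$ possible values.

Start from the trivial task, and add the indices of the nodes of $S$ in decreasing order of the nodes. With no index or with one index, the price is $(1,\mathbf 0)$. For each subsequent node $i$, apply Lemma 2(b) with $2T\le\beta$ gates from gate group $i$, provided that this group is not deficient and $i+1\in S$. Otherwise apply Lemma 2(a). The latter happens at most $\delta$ times, since it requires gate group $i$ or free group $i+1$ to be deficient.

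We obtain a product $Z$ of some number $g$ of gates such that $Z[S]$ has price $(2^\delta\alpha_T^n3^g,\mathbf m)$, with every $m_i\le2T+1$.

Everything outside $Z[S]$ can be settled in two passes. In the first, each node announces its initial tag. In the second, the nodes are polled in all remaining instances outside $Z[S]$. The number of outcomes is at most
$$\frac{s(z)\,L_*^{nK}\prod_ir_i}{3^g\,2^{\beta|S|}},$$
and each outcome leaves the task $Z[S]$.

Apply Lemma 1 to these $2n$ messages, from last to first. This multiplies the price by the number of outcomes and by at most $\lambda^{2n}4^{n-|S|}\le\lambda^{2n}4^\delta$. It leaves every $m_i\le2T+3$, so the index ranges $2^\beta$ are admissible. This proves (4).

*Coding the first pass.* By (4), the task restricted to $z$, with its initial tags, has price $(8^\delta\alpha_T^n\lambda^{2n}s(z)L_*^{nK},\mathbf 0)$. Apply Lemma 1 to the $n$ messages of the first pass, again from last to first. Then every $m_i=1$, so we may take $r_i=(L/L_*)^K$, which allows all tags. We get
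$$C_N\le\Big\lceil\log\big(L^N\lambda^{3n}\alpha_T^n\,\mathbb E\,8^\delta\big)\Big\rceil .$$
Each of $\lambda^{(5T+3)n}$, $(1+(8/9)^T)^n$ and the right side of (3) is at most $e^{\varepsilon/10}$. Their product is less than $2^\varepsilon$. $\Box$

### D. Proof of Theorem 2

**Proof of achievability:** Let $d=\lfloor N\log L\rfloor+1$ and $\varepsilon=d-N\log L\in(0,1]$. We use the following case of the Baker–Wüstholz theorem [10]. There is an absolute constant $c_0$ such that, for integers $L\ge3$ and $d\ge N\ge3$ with $2^d\ne L^N$,
$$|d\ln2-N\ln L|\ge\exp(-c_0\ln L\,\ln d).$$
For $N\ge\max(n,3)$, this gives $\log(n/\varepsilon)=O(\log L\,\log N)$.

The binary entropy of $p$ is at most $2\sqrt p$, so $\log L\le2(n+1)\sqrt p$. Therefore
$$(n/p)\log^2(n/\varepsilon)=O(n^3\log^2N).$$
The hypothesis of Theorem 3 thus holds for all $N\ge c\,n^3\log^2n$, if $c$ is large enough. It gives $C_N\le d$.

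**Proof of lower bound:** If $L$ is not a power of two, then $N\log L$ is not an integer, and the fooling set gives $C_N\ge d$.

Suppose $L$ is a power of two. By Kummer's theorem, a prime power dividing $\binom{n+1}\theta$ is at most $n+1$. Hence $\theta\in\{1,n\}$ and $L=n+1$, so $n\ge3$ is odd. By complementation, we may take $\theta=n$.

In a strategy with only $N\log L$ bits, the first bit must split $E$ into two parts of size $L^N/2$. A row of the first speaker with $j$ ones occurs in exactly $n^j$ members of $E$. The part that excludes the all-zero row therefore has size divisible by $n$, and cannot be a power of two. Hence $C_N\ge N\log L+1$. $\Box$

### E. Discussion of Theorem 2

**(a)** The lower bound holds for every $N\ge1$, but equality needs a condition on $N$. For AND, every node must speak on the all-ones matrix. So $C_N\ge n$, and the formula fails when $N<(n-1)/\log(n+1)$.

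**(b)** A tight fooling set does not by itself permit a single rounding. For even $n$, consider $(X_1\wedge X_2)\oplus\cdots\oplus(X_{n-1}\wedge X_n)$. The product of the fooling sets of the $n/2$ pairs is a fooling set, and each transmitted bit splits only one of its factors. Following the larger part at every step forces $(n/2)\lceil N\log3\rceil$ bits, which [3] attains. For this function, $n/2$ roundings are necessary at every block length.

## V. Complexity of short blocks of majority

**Theorem 4.** *Let $n\ge3$ be odd, $\theta=(n+1)/2$ and $1\le N\le n$. Then*
$$n-\tfrac12\log N-\tfrac52\log\log n-O(1)\ \le\ \frac{C_N}{N}\ \le\ n-\tfrac12\log N+2 .$$

**Proof of achievability:** Let $n-N$ nodes send their rows uncoded. Every instance then has size at most $2^{N+1}/\sqrt N$. Poll the other $N$ nodes using (1), with at most one bit of rounding each. The total is at most $(n-N)N+N(N+1-\frac12\log N)+N$.

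**Proof of lower bound:** We show that a strategy with small overhead would make a uniformly random matrix too likely to be close to $E$.

Write the measurements as $\pm1$, so that $E$ consists of the matrices whose column sums are all $\pm1$. Fix an optimal strategy and put $\Delta=\Delta_N$. Since $C_N\le nN$ and $L\ge2^n/n$, we have $2^\Delta\le2^{nN}/L^N\le n^N$.

Let $P$ be the distribution on leaves obtained by tossing a fair coin at each vertex. Let $\mu$ be the distribution of the leaf of a uniformly random $x\in E$. These leaves are distinct and have depth at most $C_N$, so
$$\mu\le2^\Delta P.\tag{5}$$

An *$i$-martingale* is a function on the vertices that changes only when node $i$ transmits, and whose value at each internal vertex is the average of its values at the two children. Only one node transmits at a time. Hence a product of $i$-martingales, one for each $i$, is a martingale under $P$.

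At a given vertex, let $\ell_i$ be the number of bits node $i$ has sent, and let $A_i$ be its set of possible rows. Then
$$\sigma_i=2^{\ell_i-N}|A_i|$$
is a positive $i$-martingale starting at $1$. Call node $i$ *regular* at a leaf if $\ell_i=N$ and $|A_i|=1$. Let $I$ be the number of nodes that are not regular.

**(i) Few nodes are irregular.** We always have $(1+\sigma_i)/2\ge2^{(\ell_i-N)/2}$. Because $\ell_i$ and $|A_i|$ are integers, the right side can be multiplied by $\kappa=3/(2\sqrt2)>1$ when $i$ is irregular. Writing $\ell=\sum_i\ell_i\le nN$, we get
$$1=\mathbb E_P\prod_i\frac{1+\sigma_i}2\ \ge\ \sum_{x\in E}2^{-(\ell+nN)/2}\kappa^I\ \ge\ n^{-N}\,\mathbb E_\mu\kappa^I .$$
By Jensen's inequality, $\mathbb E_\mu I=O(N\log n)$.

**(ii) Regular nodes fluctuate little.** Let $\phi_i$ be the maximum of $|\sigma_i-1|$ along the path to the leaf. For $0<\eta\le\frac12$, let $I_\eta$ count the regular nodes with $\phi_i\ge\eta$.

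Define two positive $i$-martingales starting at $1$. The first, $U_i$, is $\sigma_i$ stopped when it first reaches at least $1+\eta$. The second, $U_i'$, stays at $1$ until the first time $\tau$ at which $\sigma_i\le1-\eta$, and equals $\sigma_i/\sigma_i(\tau)$ afterwards.

For a regular node, $\sigma_i$ ends at $1$. Both martingales therefore end at a value of at least $1$, and one of them ends at a value of at least $1+\eta$ if $\phi_i\ge\eta$. Applying (5) to $\prod_i(1+U_i+U_i')/3$ gives
$$\mathbb E_\mu\big[3^{-I}(1+\eta/3)^{I_\eta}\big]\le2^\Delta .$$
By Jensen's inequality and (i), $\eta\,\mathbb E_\mu I_\eta=O(N\log n)$.

Put $q_i=\min(1,3\phi_i)$ for regular nodes, and $q_i=1$ for the others. Sum the last estimate over $\eta=2^{-1},\ldots,2^{-\lceil\log n\rceil}$. The regular nodes with $\phi_i<1/n$ contribute at most $3$ to $\sum_iq_i$, so
$$\mathbb E_\mu\sum_iq_i=O(N\log^2n).\tag{6}$$

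**(iii) A coupling with a uniform matrix.** At a vertex, let $\sigma_i^*$ be the maximum of $\sigma_i$ over the vertices of the path to it and their siblings. Write $u_A$ for the uniform distribution on $A$. We construct an $i$-martingale $M_i$ whose values are probability distributions on $\{\pm1\}^N$, which is uniform at the root and satisfies
$$M_i\ge(\sigma_i/\sigma_i^*)\,u_{A_i}.$$

Consider a vertex at which node $i$ transmits, and mark its children by $\pm$. The children have a common value of $\sigma_i^*$; let $h$ be its reciprocal. By induction we can write $M_i=h\sigma_iu_{A_i}+(1-h\sigma_i)\nu$ for some probability distribution $\nu$. Set
$$M_i^\pm=h\sigma_i^\pm u_{A_i^\pm}+(1-h\sigma_i^\pm)\nu .$$
These are probability distributions because $h\sigma_i^\pm\le1$. Their average is $M_i$, and they satisfy the required bound.

The value of $\sigma_i$ at a sibling is twice its value at the parent minus its value on the path. Hence $\sigma_i^*\le1+3\phi_i$. At the leaf of $x\in E$, the distribution $M_i$ therefore gives the row $x_i$ probability at least $1-q_i$.

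Given a leaf, draw rows $\xi_i$ independently from the distributions $M_i$. If the leaf is drawn from $P$, the product martingale property shows that $\xi$ is a *uniformly random* matrix.

**(iv) Counting.** By (6), we can choose an integer $k=O(N\log^2n)$ with $k\ge\max(2,\ N,\ 4\,\mathbb E_\mu\sum_iq_i)$. Put $t=20k^2\ln n$. Call a matrix *flat* if the sum of any set of at most $k$ of its rows has squared Euclidean norm at most $t$.

A sum $Y$ of at most $k$ independent uniform signs satisfies $\mathbb E\,e^{Y^2/(4k)}\le\sqrt2$. By Markov's inequality and a union bound, a uniform matrix fails to be flat with probability at most
$$(n+1)^k\,2^{N/2}e^{-t/(4k)}\le n^{-N}/8\le2^{-\Delta}/8 .$$
Since $E$ has density at least $n^{-N}$, a uniform $x\in E$ fails to be flat with probability at most $1/8$.

Draw the leaf from $\mu$. Then $\xi$ differs from $x$ in more than $k$ rows with probability at most $1/4$. So with probability at least $5/8$, the matrix $\xi$ is within $k$ rows of a flat member of $E$.

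By (5), this event has probability at least $\frac582^{-\Delta}$ when the leaf is drawn from $P$. With probability at least $2^{-\Delta-1}$, it occurs and $\xi$ is flat as well. In that case
$$\Big\|\sum_i\xi_i\Big\|\le\sqrt N+2\sqrt t\le\sqrt{NV},\qquad V=9t/N=O(N\log^5n).$$

The number of integer vectors in this ball is at most $e^N\big(\sum_{j\in\mathbb Z}e^{-j^2/V}\big)^N\le(9\sqrt V)^N$. For a uniform matrix, each possible vector of column sums has probability at most $n^{-N/2}$. Therefore
$$2^{-\Delta-1}\le(81V/n)^{N/2}.$$
Since $\log L=n-\frac12\log n+O(1)$, this gives $C_N\ge nN-\frac N2\log V-O(N)$, as required. $\Box$

### A. Discussion of Theorem 4

For majority with $N\le n$, the theorem says that
$$\Delta_N=\frac N2\Big(\log\frac nN\pm O(\log\log n)\Big).$$
Its explicit lower bound shows that the overhead tends to infinity with $n$ throughout the range $N\le n/\log^6n$. On the other hand, Theorem 3 with $p=\frac12$ and $\varepsilon=1$ gives $\Delta_N<2$ for $N\ge c\,n\log^2n$. The block length needed for bounded overhead is therefore $n$, up to logarithmic factors.

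## VI. Concluding remarks

We have determined the exact worst-case number of bits for every nonconstant Boolean threshold function on $n\ge2$ nodes, on blocks of length at least $c\,n^3\log^2n$. Interaction does not improve the limiting rate. On sufficiently long blocks, however, it saves about $0.53$ bits per node over the best single-round strategy.

We have not determined the least block length from which the exact formula holds. Our lower bound for short blocks also applies only to majority. For other thresholds, the location of the transition to bounded overhead remains open.
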